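\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Nopt}{N_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\LARGE Safe Zeroth-Order Optimization with Noisy Measurements\\ at the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine, up to logarithmic factors, how many noisy function evaluations are needed to reach a stationary point of a nonconvex problem with unknown constraints when every evaluation must be feasible. For dimension $d$, smoothness constant $M$, initial optimality gap $\Delta$, noise level $\sigma\ge0$ and accuracy $\epsilon$, the answer is
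\[
\frac{dM\Delta}{\epsilon^2}+\frac{d^2\sigma^2M^3\Delta}{\epsilon^6}.
\]
A new method, Safe Zeroth-order Optimization using Expanding Polytopes (SZO-EP), finds an $\epsilon$-Fritz John point within this budget. It needs no constraint qualification, and the Lipschitz constant and the number of constraints enter only through logarithms. We prove a matching lower bound for randomized safe algorithms in every dimension. If the dimension is at least an arbitrarily small fixed power of $1/\epsilon$, the same lower bound holds even for unconstrained problems, so safety costs at most logarithmic factors.
\end{abstract}

\section{Introduction}

When a power network, a robot or a production process is tuned while it operates, each evaluation of the cost and the constraints is an experiment. Experiments are expensive, their outcomes are noisy, and none of them may violate the constraints. Safe zeroth-order optimization models this situation. Its basic quantitative questions are how many experiments are needed and how many of them are due to the safety requirement.

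SafeOpt \cite{sui2015} and its variants look for a global optimum over a growing certified set, at a cost that can be exponential in the dimension $d$. Local methods avoid this growth. For smooth nonconvex problems with noisy function values, the best bound that we know of is that of the log-barrier method LB-SGD \cite{usmanova2024}. It finds an $\epsilon$-KKT point with $\tilde O(d^2\epsilon^{-7})$ samples under a uniform Mangasarian--Fromovitz constraint qualification (MFCQ). The primal-dual method of \cite{usmanova2025} uses noisy gradients. It needs $\tilde O(\epsilon^{-6})$ of them for one constraint and $\tilde O(\epsilon^{-7})$ for several.

A second family of methods builds local feasible sets from finite differences. SZO-QQ \cite{guoQQ} needs $O(d\epsilon^{-2})$ exact evaluations. SZO-LP, due to Guo, Wang, Jiang, Kamgarpour and Ferrari-Trecate \cite{guoLP}, tightens the near-active constraints so that each step lowers the cost and also leads away from the boundary. Its analysis is asymptotic and assumes exact values, and \cite{guoLP} leaves complexity and measurement noise open. Tightening is well suited to noise because it maintains a margin that absorbs estimation errors. The obstacle is gradient estimation. The ball that the margin certifies is far too small for noisy finite differences, and without a constraint qualification the feasible set need not contain a larger ball.

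Little is known about optimality in this model, even without constraints. There, $O(d^2\epsilon^{-6})$ noisy values suffice \cite{akhavan2024}, and we know of no matching lower bound. A factor $d^2$ is known to be necessary for convex problems \cite{shamir2013,loginov2026}, and a factor $\epsilon^{-2}$ for nonconvex ones \cite{carmon2020}. Bounds in which dimension and accuracy multiply were recently obtained in \cite{zhang2026,xia2026}. In dimension $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$, Xia and Yuan \cite{xia2026} prove $\Omega(d\epsilon^{-2})$ for exact values and $\Omega(d\epsilon^{-4})$ when a sampled function can be evaluated repeatedly. Independent measurement noise does not permit such reuse.

This paper makes three contributions:
\begin{itemize}
\item We give a method, SZO-EP, that finds an $\epsilon$-Fritz John point with $\tilde O(d\epsilon^{-2}+d^2\sigma^2\epsilon^{-6})$ feasible samples and no constraint qualification (Theorem~\ref{thm:upper}). Under the qualification of \cite{usmanova2024}, it improves the bound for KKT points from $d^2\epsilon^{-7}$ to $d^2\epsilon^{-6}$ (Corollary~\ref{cor:kkt}).
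\item We show that, up to logarithms, no safe algorithm does better, in any dimension and at any noise level. One constraint and a known linear objective suffice (Theorem~\ref{thm:safe}).
\item We prove the same lower bound without constraints whenever $d\ge\epsilon^{-a}$ for a fixed $a>0$ (Theorem~\ref{thm:free}). In this range the unconstrained rate $d^2\epsilon^{-6}$ is therefore optimal, and permission to violate constraints saves at most logarithmic factors.
\end{itemize}

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\B_r$ for the closed ball of radius $r$ around the origin, $\Z_i^j=\{i,\dots,j\}$ and $u_+=\max\{u,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

\section{Problem Formulation}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0,\ i\in\Z_1^m\},
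\end{equation}
where $m\ge1$ and the functions $f_i$ are unknown. The constants in the following assumptions are known.

\begin{assumption}\label{ass:smooth}
The functions $f_i$, $i\in\Z_0^m$, are continuously differentiable. For all $x,y\in\Omega$ they satisfy $\|\nabla f_i(x)\|\le L$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le M\|x-y\|$.
\end{assumption}

\begin{assumption}\label{ass:start}
A point $x_0$ is given with $f_i(x_0)\le-\beta<0$ for $i\in\Z_1^m$ and $f_0(x_0)-\inf_\Omega f_0\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:noise}
A sample at $x$ returns $f_i(x)+\xi_i$ for $i\in\Z_0^m$. Conditionally on $x$ and the entire past, $\E\, e^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all $t\in\R$.
\end{assumption}

Exact measurements are the case $\sigma=0$. Without a constraint qualification, \eqref{eq:problem} may have no KKT point, so we use the Fritz John (FJ) conditions.

\begin{definition}\label{def:fj}
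A point $x\in\Omega$ is an $\epsilon$-FJ point if there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that
\[
\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|\le\epsilon,\qquad \sum_{i=1}^m\lambda_i|f_i(x)|\le\frac{\epsilon^2}{M}.
\]
It is an $\epsilon$-KKT point if these two inequalities hold with $\lambda_0=1$ and some $\lambda_1,\dots,\lambda_m\ge0$.
\end{definition}

The tolerance $\epsilon^2/M$ has the units of a function value. For $\epsilon\le M$ it is at least as strict as the tolerance $\epsilon$ used in \cite{usmanova2024,guoQQ}. Throughout, we assume $\epsilon^2\le M\Delta$ and write
\[
T_\epsilon:=\frac{M\Delta}{\epsilon^2},\qquad
\Nopt:=T_\epsilon\Big(d+\frac{d^2\sigma^2M^2}{\epsilon^4}\Big).
\]

\section{Algorithm: SZO-EP}

Fix a failure probability $\zeta\in(0,1)$ and put
\begin{equation}\label{eq:parameters}
\mu=\frac1{500},\quad \bar\delta=\frac{\mu\epsilon^2}{M},\quad \Lambda=\max\Big\{1,\frac L\epsilon\Big\},\quad
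X=\frac{dm}{\zeta}\Big(2+\frac L\epsilon+\frac{\Delta+\sigma}{\min\{\beta,\epsilon^2/M\}}\Big).
\end{equation}
We also set $\iota=C_1\log X$, $\kappa=\sqrt\iota$ and $D=d+\iota$. Here $C_1$, and $C_0$ below, are sufficiently large absolute constants.

An iteration starts from a point $x$ and a margin $\delta\in(0,\bar\delta]$ such that $f_i(x)\le-2\delta$ for $i\in\Z_1^m$. It works with the scaled functions and their linearizations,
\[
F_i(s)=\frac1\delta f_i\Big(x+\frac\delta\epsilon s\Big),\qquad \ell_i(s)=F_i(0)+\ip{a_i}{s},\qquad a_i=\frac{\nabla f_i(x)}{\epsilon}.
\]
On the scaled feasible set $\Omega_x=\{s:x+\delta s/\epsilon\in\Omega\}$, the gradients $\nabla F_i$ are bounded by $\Lambda$ and are $\mu$-Lipschitz. The scaled noise level is $\tau=\sigma/\delta$, and $F_i(0)\le-2$ for $i\ge1$. We want to take a step of length about $1$, whereas the Lipschitz constant certifies only a radius of about $1/\Lambda$.

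\subsection{Model fitting and local feasible set construction}

Let $P=\{s:\ip{p_j}{s}\le q_j,\ j\in\Z_1^J\}$ be a known polytope with $p_j\ne0$ and $q_j>0$. It may be arbitrarily thin. We sample it with the Gaussian $\mathcal N(o,S^2)$ given by the convex program
\begin{equation}\label{eq:design}
\max_{o\in\R^d,\ S\succ0}\ \log\det S-\frac D2\big(\tr S^2+\|o\|^2\big)
\quad\text{s.t.}\quad \ip{p_j}{o}+\kappa\|Sp_j\|\le q_j,\quad j\in\Z_1^J.
\end{equation}
Among the Gaussians that stay $\kappa$ standard deviations inside every facet, this one is closest to $\mathcal N(0,I/D)$ in relative entropy. Let $\mathcal U$ consist of the standard basis vectors and the unit vectors $u_j=Sp_j/\|Sp_j\|$, and define $\|e\|_{\mathcal U}=\max_{u\in\mathcal U}|\ip ue|$.

\begin{lemma}\label{lem:design}
Program \eqref{eq:design} has a solution. It satisfies $\|o\|\le1$, $S\preceq D^{-1/2}I$ and
\begin{equation}\label{eq:width}
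|\ip{e}{S^{-1}s}|\le4\kappa\sqrt{dD}\,\|e\|_{\mathcal U}\qquad\text{for all }e\in\R^d,\ s\in P\cap\B_1.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:design}. By \eqref{eq:width}, controlling an estimation error in $J+d$ directions controls it on all of $P\cap\B_1$, whatever the shape of $P$.

The routine $\mathtt{Fit}(P)$ solves \eqref{eq:design} and then runs $b^*=\lceil\log_2(2\Lambda)\rceil+1$ batches of sizes
\[
n_b=\lceil C_0d\iota\rceil\quad(b<b^*),\qquad n_{b^*}=\lceil C_0\iota^2d(1+D\tau^2)\rceil .
\]
In batch $b$ it draws $n_b$ fresh vectors $z\sim\mathcal N(0,I)$, one at a time, and samples at $o+Sz$ and $o-Sz$. Let $Y_i(z)$ be half the difference between the first and the second measurement of $F_i$. Starting from $\theta_i^0=0$, it sets
\begin{equation}\label{eq:update}
\theta_i^b=\theta_i^{b-1}+\frac1{n_b}\sum_z z\big(Y_i(z)-\ip{z}{\theta_i^{b-1}}\big),\qquad i\in\Z_0^m.
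\end{equation}
Finally, it averages $n_{b^*}$ samples at $s=0$ to obtain $\hat F_i$, and returns the models $\hat\ell_i(s)=\hat F_i+\ip{\theta_i^{b^*}}{S^{-1}s}$. If the origin is not interior to $P$, or if a drawn point lies outside $P\cap\B_3$, the whole algorithm aborts without taking that sample. We call $\mathtt{Fit}(P)$ \emph{successful} if it does not abort and
\begin{equation}\label{eq:accurate}
|\hat\ell_i(s)-\ell_i(s)|\le\tfrac1{50}\qquad\text{for all }s\in P\cap\B_1,\ i\in\Z_0^m.
\end{equation}

\begin{lemma}\label{lem:fit}
Suppose that $P\cap\B_3\subset\Omega_x$, and let $n$ be the number of samples scheduled by $\mathtt{Fit}(P)$. Then $\mathtt{Fit}(P)$ is successful with probability at least $1-Cm(J+d)ne^{-\iota/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:fit}. An affine model that is accurate on a convex set containing the origin remains fairly accurate when the set is doubled. We can therefore alternate between fitting and doubling. With $t^*=\lceil\log_2(\Lambda\sqrt d)\rceil$, define
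\begin{equation}\label{eq:expand}
\begin{gathered}
P_0=\{s:\|s\|_\infty\le1/(\Lambda\sqrt d)\},\qquad (\hat\ell^{\,t}_i)_{i\in\Z_0^m}=\mathtt{Fit}(P_t)\quad(0\le t\le t^*),\\
P_{t+1}=2P_t\cap\{s:\hat\ell_i^{\,t}(s)\le-1,\ i\in\Z_1^m\}\quad(0\le t<t^*).
\end{gathered}
\end{equation}
Inequalities that hold identically are dropped. The next proposition compares these polytopes with the unknown tightened set $\mathcal K=\{s\in\B_1:\ell_i(s)\le-2,\ i\in\Z_1^m\}$.

\begin{proposition}\label{prop:expand}
If the calls on $P_0,\dots,P_{t-1}$ are successful, then the origin is interior to $P_t$,
\[
P_t\cap\B_3\subset\Omega_x\qquad\text{and}\qquad \mathcal K\cap2^tP_0\subset P_t .
\]
For $t=t^*$ the last inclusion reads $\mathcal K\subset P_{t^*}$.
\end{proposition}

The proof is in Appendix~\ref{app:expand}. Thus logarithmically many rounds certify every step that the tightened linearization allows.

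\subsection{Safe Zeroth-Order Optimization Using Expanding Polytopes}

After the expansion, we use the last models $\hat\ell_i=\hat\ell_i^{\,t^*}$ in the convex subproblem
\begin{equation}\label{eq:direction}
\min_{s\in P_{t^*}\cap\B_1}\ \max\Big\{\hat\ell_0(s)-\hat\ell_0(0),\ \max_{i\in\Z_1^m}\hat\ell_i(s)+2\Big\}.
\end{equation}
This is a direction-finding problem of Topkis--Veinott type \cite{topkis1967}. Following the tightening idea of \cite{guoLP}, Algorithm~\ref{alg} accepts a step only if it both lowers the cost and leaves the required margin with room to spare.

\begin{algorithm}[htbp]
\caption{SZO-EP}\label{alg}
\textbf{Input:} $x_0$, $\epsilon$, $\zeta$ and the constants of Assumptions~\ref{ass:smooth}--\ref{ass:noise}\qquad\textbf{Output:} $\tilde x$
\begin{algorithmic}[1]
\State $\delta_0\gets\min\{\beta/2,\bar\delta\}$,\quad $k^*\gets\lceil\log_{9/8}(\bar\delta/\delta_0)\rceil+\lfloor4\Delta/\bar\delta\rfloor$
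\For{$k=0,\dots,k^*$}
\State Run \eqref{eq:expand} with $x=x_k$ and $\delta=\delta_k$
\State Let $s_k$ be a solution of \eqref{eq:direction} and $\varphi_k$ its optimal value
\If{$\varphi_k>-1/2$} \Return $\tilde x=x_k$ \EndIf
\State $x_{k+1}\gets x_k+\delta_ks_k/\epsilon$,\quad $\delta_{k+1}\gets\min\{9\delta_k/8,\bar\delta\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Sample complexity of the approach}

We first analyze a single iteration.

\begin{lemma}\label{lem:step}
Suppose that $f_i(x_k)\le-2\delta_k$ for $i\in\Z_1^m$ and that all calls of $\mathtt{Fit}$ in iteration $k$ are successful. If $\varphi_k>-1/2$, then $x_k$ is an $\epsilon$-FJ point. Otherwise,
\[
f_0(x_{k+1})\le f_0(x_k)-\delta_k/4,\qquad f_i(x_{k+1})\le-2\delta_{k+1}\quad(i\in\Z_1^m).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\Phi(s)=\max\{\ip{a_0}{s},\max_{i\ge1}\ell_i(s)+2\}$. By \eqref{eq:accurate}, $\Phi$ differs from the objective of \eqref{eq:direction} by at most $1/25$ on $P_{t^*}\cap\B_1$.

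Suppose that $\varphi_k\le-1/2$. By Proposition~\ref{prop:expand}, the segment $[0,s_k]$ lies in $\Omega_x$, so $F_i(s_k)\le\ell_i(s_k)+\mu/2$ for all $i$. Since $\Phi(s_k)+\mu/2\le-1/4$, we get $F_0(s_k)-F_0(0)\le-1/4$ and $F_i(s_k)\le-9/4$ for $i\ge1$. These imply the stated inequalities.

Suppose that $\varphi_k>-1/2$. Then $\Phi\ge-1$ on $\mathcal K\subset P_{t^*}\cap\B_1$. On $\B_1\setminus\mathcal K$ we have $\Phi>0$ by the definition of $\mathcal K$. Hence $\min_{\B_1}\Phi\ge-1$, and the minimax theorem gives nonnegative weights with sum $1$ such that
\[
\Big\|\sum_{i=0}^m\lambda_ia_i\Big\|+\sum_{i=1}^m\lambda_i\big(|F_i(0)|-2\big)\le1 .
\]
Both terms are nonnegative. In the original units, $\|\sum_i\lambda_i\nabla f_i(x_k)\|\le\epsilon$ and $\sum_{i\ge1}\lambda_i|f_i(x_k)|\le3\delta_k\le\epsilon^2/M$. \qed

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, Algorithm~\ref{alg} takes at most
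\[
C\iota^4\Big(\Nopt+\frac{d^2\sigma^2}{\beta^2}\Big)
\]
samples. With probability at least $1-\zeta$, all of them are feasible and the algorithm returns an $\epsilon$-FJ point $\tilde x$ with $f_0(\tilde x)\le f_0(x_0)$. If $\beta\ge\epsilon^2/M$, the bound is $\tilde O(\Nopt)$.
\end{theorem}

\noindent\textbf{Proof.} \textit{Number of samples.} We have $b^*\le C\iota$, $t^*+1\le C\iota$ and $D\le2d\iota$. Iteration $k$ therefore takes at most $C\iota^3(d+\iota d^2\sigma^2/\delta_k^2)$ samples. There are at most $k^*+1\le C\iota T_\epsilon$ iterations. The margins smaller than $\bar\delta$, if any, grow geometrically from $\beta/2$, and at most $CT_\epsilon$ iterations have margin $\bar\delta$. Hence $\sum_k\delta_k^{-2}\le C\beta^{-2}+CT_\epsilon\bar\delta^{-2}$, which gives the bound. The constants here do not depend on $C_1$.

\textit{Safety and termination.} As long as all calls of $\mathtt{Fit}$ have been successful, Lemma~\ref{lem:step} preserves the margin condition. Proposition~\ref{prop:expand} then shows that the next call satisfies the hypothesis of Lemma~\ref{lem:fit} and samples only feasible points. Every polytope has $J\le2d+mt^*$ inequalities, and at most $C\iota^4X^3$ samples are scheduled in total. Applying Lemma~\ref{lem:fit} conditionally on the past, the probability that some call is unsuccessful is at most $C\iota^5X^5e^{-\iota/2}$. For large $C_1$ this is at most $1/X\le\zeta$.

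Suppose that all calls are successful. At most $\lceil\log_{9/8}(\bar\delta/\delta_0)\rceil$ steps have $\delta_k<\bar\delta$. By Lemma~\ref{lem:step} and Assumption~\ref{ass:start}, at most $\lfloor4\Delta/\bar\delta\rfloor$ steps have $\delta_k=\bar\delta$. The algorithm thus returns a point in some iteration $k\le k^*$, and Lemma~\ref{lem:step} gives its properties. \qed

\medskip
To obtain KKT points, we add the extended MFCQ of \cite{usmanova2024}.

\begin{assumption}\label{ass:mfcq}
There are known $\rho>0$ and $l\in(0,L]$ with the following property. For every $x\in\Omega$ with $f_0(x)\le f_0(x_0)$, some unit vector $s$ satisfies $\ip{\nabla f_i(x)}{s}\ge l$ for all $i\in\Z_1^m$ with $f_i(x)\ge-\rho$.
\end{assumption}

\begin{corollary}\label{cor:kkt}
Let Assumptions~\ref{ass:smooth}--\ref{ass:mfcq} hold and let $0<\eta\le\min\{L,\sqrt{M\rho},\sqrt{M\beta},\sqrt{M\Delta}\}$. Run Algorithm~\ref{alg} with $\epsilon=l\eta/(8L)$. With probability at least $1-\zeta$, it returns an $\eta$-KKT point using $\tilde O(\Nopt)$ samples, all feasible. For fixed $L,l,M,\Delta$, this is $\tilde O(d\eta^{-2}+d^2\sigma^2\eta^{-6})$.
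\end{corollary}

\noindent\textbf{Proof.} Take the FJ weights at $\tilde x$, and let $w$ be the total weight of the constraints with $f_i(\tilde x)<-\rho$. Then $w\le\epsilon^2/(M\rho)\le l/(8L)$. The inner product of $\sum_i\lambda_i\nabla f_i(\tilde x)$ with $s$ gives
\[
\epsilon\ge l(1-\lambda_0-w)-L(\lambda_0+w)\ge l-2L(\lambda_0+w).
\]
As $\epsilon\le l/2$, we obtain $\lambda_0\ge l/(8L)$. Dividing the weights by $\lambda_0$ proves the claim. \qed

\begin{remark}
Growing a certified set by extrapolation is a common device in safe exploration \cite{sui2015}. Fitting models from feasible samples was studied for known convex sets in \cite{hough2022}. For convex objectives on a known convex body, \cite{obozov2026} obtains bounds that do not depend on the shape of the body, using Gaussians in whose coordinates the relevant set has width $\tilde O(d)$. Lemma~\ref{lem:design} is a bound of this kind, and its proof adapts John's decomposition of the identity \cite{john1948}. In our setting the feasible set is unknown and nonconvex, and each round of \eqref{eq:expand} must certify the samples of the next. The subproblems \eqref{eq:design} and \eqref{eq:direction}, which we assume to be solved exactly, are convex and of polynomial size, but they cost more than the linear programs of \cite{guoLP}. The algorithm returns a point whose multipliers exist; it does not compute them.
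\end{remark}

\section{Lower bounds}

In this section the noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. An algorithm may be randomized and adaptive. It takes at most $N$ samples and may output any point.

\subsection{Safe algorithms in every dimension}

\begin{theorem}\label{thm:safe}
There is an absolute constant $c>0$ such that the following holds. Let $d\ge1$, $m=1$, $\epsilon\le c\min\{L,\sqrt{M\Delta}\}$ and $\beta\le\epsilon^2/M$. Suppose that on every problem satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:start}, with probability at least $2/3$, an algorithm takes only feasible samples and outputs an $\epsilon$-FJ point. Then $N\ge c\Nopt$. This remains true if the objective is linear and known.
\end{theorem}

For $\beta=\epsilon^2/M$, Theorems~\ref{thm:upper} and~\ref{thm:safe} identify the minimax sample complexity as $\tilde\Theta(\Nopt)$, jointly in $d,\sigma,M,\Delta$ and $\epsilon$.

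The proof, in Appendix~\ref{app:safe}, uses a feasible corridor with about $T_\epsilon$ random turns. A safe algorithm cannot skip a part of the corridor, so it has to learn a constant fraction of the turns. The next lemma, proved in Appendix~\ref{app:linear}, gives the cost of doing so.

\begin{lemma}\label{lem:linear}
Let $V$ be a vector of any dimension with independent $\mathcal N(0,1/n)$ entries. A randomized procedure adaptively chooses $a_1,\dots,a_N\in\B_1$, observes $\ip{a_j}{V}$ with independent $\mathcal N(0,\tau^2)$ noise, and outputs $W\in\B_1$. If $\alpha>0$ and $N\le\alpha^2(n+n^2\tau^2)/16$, then
\[
\Pr(\ip VW\ge\alpha)\le2e^{-n\alpha^2/32}.
\]
\end{lemma}

\subsection{Problems without constraints}

The corridor narrows as $\epsilon$ decreases, so one might hope for a better rate on well-conditioned feasible sets or with infeasible samples. The next theorem excludes both unless the dimension is very small.

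\begin{theorem}\label{thm:free}
There is an absolute constant $C$ such that the following holds for every integer $h\ge1$. Let
\[
L^2\ge M\Delta,\qquad T_\epsilon\ge C^h,\qquad d\ge C\,h\,T_\epsilon^{1/h}\log\Nopt .
\]
Consider the functions $f_0:\R^d\to\R$ that are $L$-Lipschitz, have an $M$-Lipschitz gradient and satisfy $f_0(0)-\inf f_0\le\Delta$. Suppose that an algorithm, which may sample anywhere, outputs a point with $\|\nabla f_0\|\le\epsilon$ with probability at least $2/3$ for each such function. Then $N\ge C^{-h}\Nopt$.
\end{theorem}

For fixed $h$ the loss is a constant factor. The choice $h=\lceil\log T_\epsilon/\log\log T_\epsilon\rceil$ gives $N\ge\Nopt T_\epsilon^{-o(1)}$ already for $d\ge C\log^3\Nopt$.

To view these problems as instances of \eqref{eq:problem}, add the constraint $f_1\equiv-\beta$ with $\beta\ge2\epsilon^2/M$. Assumption~\ref{ass:mfcq} then holds trivially for $\rho<\beta$, and every $\epsilon$-FJ or $\epsilon$-KKT point has $\|\nabla f_0\|\le2\epsilon$. Hence, in the range of Theorem~\ref{thm:free} with fixed $h$, the rates of Theorem~\ref{thm:upper} and Corollary~\ref{cor:kkt} are optimal up to logarithms among all algorithms, safe or not.

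The proof is in Appendix~\ref{app:free}. It uses a chain of hidden directions, as in \cite{carmon2020}. Each link requires a new direction to be found in a shared workspace, an architecture that appears in \cite{xia2026}. That paper also nests chains, in order to enlarge the range of $\Delta$. Our nesting reuses coordinates to reduce the dimension. Our construction also exposes the current hidden direction only through one bounded linear measurement per sample, which is the source of the factor $d^2$.

\section{Conclusion}

Safe zeroth-order optimization of smooth nonconvex problems has sample complexity $\tilde\Theta(d\epsilon^{-2}+d^2\sigma^2\epsilon^{-6})$. This rate is attained without a constraint qualification by combining a tightened direction subproblem with local feasible sets that double at each round. Unless the dimension is very small, unconstrained problems are already this hard. We have not determined the logarithmic factors, or whether the start-up cost $d^2\sigma^2/\beta^2$ is necessary when the initial margin is much smaller than $\epsilon^2/M$. The results are theoretical, and a cheaper substitute for \eqref{eq:design} would be useful in applications.

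\section*{Appendix}
\appendix
Auxiliary symbols are local to each section.

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

The program is strictly feasible at $o=0$ with $S$ a small multiple of $I$. Its objective tends to $-\infty$ when $S$ becomes singular or $(o,S)$ becomes unbounded. Hence it has a solution, with multipliers $y_j\ge0$.

The map $S\mapsto S^2$ is a diffeomorphism of the positive definite cone, so the Lagrangian is also stationary with respect to $S^2$. The stationarity conditions are
\[
Do+\sum_jy_jp_j=0,\qquad S^{-2}=DI+\kappa\sum_jy_j\frac{p_jp_j^\top}{\|Sp_j\|}.
\]
Put $w_j=\kappa y_j\|Sp_j\|$. Multiplying the second identity by $S$ on both sides gives
\begin{equation}\label{eq:john}
I=DS^2+\sum_jw_ju_ju_j^\top .
\end{equation}
Thus $S\preceq D^{-1/2}I$, and taking traces gives $\sum_jw_j\le d$. By complementary slackness and the first identity,
\[
0\le\sum_jy_jq_j=-D\|o\|^2+\sum_jw_j .
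\]
It follows that $\sum_jy_jq_j\le d$ and $\|o\|^2\le d/D\le1$.

Let $s\in P\cap\B_1$. Since $\ip{p_j}{s}\le q_j$ and $q_j>0$, we have $|\ip{p_j}{s}|\le2q_j-\ip{p_j}{s}$. Therefore
\[
\sum_jy_j|\ip{p_j}{s}|\le2d+D\ip os\le3\sqrt{dD}.
\]
Applying \eqref{eq:john} to $S^{-1}s$ gives $S^{-1}s=DSs+\kappa\sum_jy_j\ip{p_j}{s}u_j$. Hence
\[
|\ip e{S^{-1}s}|\le\sqrt D\,\|e\|+3\kappa\sqrt{dD}\,\|e\|_{\mathcal U}.
\]
As $\|e\|\le\sqrt d\,\|e\|_{\mathcal U}$ and $\kappa\ge1$, this proves \eqref{eq:width}. \qed

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

We use three standard facts \cite[Chapters 2 and 5]{vershynin2018}.
\begin{itemize}
\item A centered $K$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm at most $CK$.
\item The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of the two factors.
\item If $n'\ge\iota$ martingale differences have conditional sub-exponential norms at most $K$, their average has absolute value at most $CK\sqrt{\iota/n'}$ with probability at least $1-2e^{-\iota}$. This is Bernstein's inequality, whose proof needs only conditional moment generating functions.
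\end{itemize}

\textit{Aborting is unlikely.} Let $Q=P\cap\B_3$. With probability at least $1-(2J+1)e^{-\iota/2}$, a draw satisfies $|\ip{u_j}{z}|\le\kappa$ for all $j$ and $\|z\|\le\sqrt d+\kappa\le\sqrt{2D}$. In that case $o\pm Sz\in P$ by the constraints of \eqref{eq:design}, and $\|o\pm Sz\|\le1+\sqrt2<3$ by Lemma~\ref{lem:design}.

\textit{The bias.} Fix $i$. The remainder $F_i-\ell_i$ has gradient norm at most $3\mu$ on the convex set $Q\subset\Omega_x$. Let $R$ be its composition with the Euclidean projection onto $Q$, so that $R$ is $3\mu$-Lipschitz on $\R^d$. We analyze a modified run that never aborts and receives the exact value of $\ell_i+R$ at points outside $Q$. It agrees with the actual run unless the latter aborts.

Let $g=\E\nabla R(o+Sz)$, so that $\|g\|\le3\mu$. Gaussian integration by parts gives $\E[zR(o+Sz)]=Sg$. With $\theta^*=S(a_i+g)$ we can write
\[
Y_i(z)=\ip z{\theta^*}+\phi(z)+\xi,\qquad \phi(z)=\tfrac12\big(R(o+Sz)-R(o-Sz)\big)-\ip z{Sg}.
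\]
The function $\phi$ is odd and $6\mu D^{-1/2}$-Lipschitz, and $\E[z\phi(z)]=0$. Given $z$ and the past, $\xi$ is centered with sub-Gaussian norm at most $C\tau$.

\textit{The fluctuations.} By \eqref{eq:update}, the errors $e^b=\theta_i^b-\theta^*$ satisfy
\[
e^b=\frac1{n_b}\sum_z\Big[(I-zz^\top)e^{b-1}+z\big(\phi(z)+\xi\big)\Big].
\]
Let $\nu=\tau+D^{-1/2}$. The inner products of the summands with a fixed unit vector are martingale differences with conditional sub-exponential norm at most $C(\|e^{b-1}\|+\nu)$. Hence, except with probability $2b^*(J+d)e^{-\iota}$,
\begin{equation}\label{eq:batch}
\|e^b\|_{\mathcal U}\le C\big(\|e^{b-1}\|+\nu\big)\sqrt{\iota/n_b}\qquad\text{for all }b\le b^*.
\end{equation}
For large $C_0$ this gives $\|e^b\|\le(\|e^{b-1}\|+\nu)/2$ when $b<b^*$. Since $\|e^0\|\le2\Lambda D^{-1/2}\le2\Lambda\nu$, we obtain $\|e^{b^*-1}\|\le2\nu$. Now \eqref{eq:width}, \eqref{eq:batch} and $D\nu^2\le2(1+D\tau^2)$ give
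\[
|\ip{e^{b^*}}{S^{-1}s}|\le C\iota\sqrt{dD\nu^2/n_{b^*}}\le C/\sqrt{C_0}\qquad\text{for all }s\in P\cap\B_1 .
\]
Moreover, $|\hat F_i-F_i(0)|\le\tau\sqrt{2\iota/n_{b^*}}\le\sqrt{2/C_0}$ except with probability $2e^{-\iota}$.

For large $C_0$, each of the three terms in
\[
\hat\ell_i(s)-\ell_i(s)=\big(\hat F_i-F_i(0)\big)+\ip gs+\ip{e^{b^*}}{S^{-1}s}
\]
therefore has absolute value at most $1/150$. A union bound over $i$ and over the draws completes the proof. \qed

\section{Proof of Proposition~\ref{prop:expand}}\label{app:expand}

We show by induction that the origin is interior to $P_t$, that $\mathcal K\cap2^tP_0\subset P_t$, and that
\begin{equation}\label{eq:linear-safe}
\ell_i\le-9/10\quad\text{on }P_t\cap\B_3,\qquad i\in\Z_1^m.
\end{equation}
For $t=0$ the first two claims are immediate, and \eqref{eq:linear-safe} holds because $P_0\subset\B_{1/\Lambda}$.

Assume the claims for $t$, and let $\mathtt{Fit}(P_t)$ be successful. If $s\in2P_t\cap\B_3$, then $s/3\in P_t\cap\B_1$. The error $E_i=\hat\ell_i^{\,t}-\ell_i$ is affine, so
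\[
|E_i(s)|=|3E_i(s/3)-2E_i(0)|\le1/10 .
\]
This gives \eqref{eq:linear-safe} for $t+1$. It also gives $\hat\ell_i^{\,t}(0)<-1$ for $i\ge1$, so the origin is interior to $P_{t+1}$. Next let $s\in\mathcal K\cap2^{t+1}P_0$. The set $\mathcal K$ is convex and contains the origin, so $s/2\in\mathcal K\cap2^tP_0\subset P_t$. Thus $s\in2P_t\cap\B_3$ and $\hat\ell_i^{\,t}(s)\le-19/10$, which shows that $s\in P_{t+1}$. This completes the induction.

For feasibility, take $s\in P_t\cap\B_3$ and let $\alpha$ be the largest number in $[0,1]$ such that $[0,\alpha s]\subset\Omega_x$. Taylor's formula on this segment gives $F_i(\alpha s)\le-9/10+9\mu/2<0$ for all $i\ge1$. By continuity, $\alpha=1$. Finally, $\B_1\subset2^{t^*}P_0$ gives the last statement. \qed

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Condition on the internal randomness of the procedure. After $j$ observations the posterior of $V$ is Gaussian, with mean $\bar V_j$ and covariance $\Sigma_j$. These satisfy $\bar V_0=0$, $\Sigma_0=I/n$ and
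\[
\bar V_j=\bar V_{j-1}+b_jg_j,\qquad\Sigma_j=\Sigma_{j-1}-b_jb_j^\top,\qquad
b_j=\frac{\Sigma_{j-1}a_j}{(\tau^2+a_j^\top\Sigma_{j-1}a_j)^{1/2}} .
\]
Here $g_j$ is standard normal given the past, and $b_j=0$ if the denominator vanishes. Since $0\preceq\Sigma_{j-1}\preceq I/n$,
\[
\|b_j\|^2\le\frac1n\cdot\frac{1/n}{\tau^2+1/n}=\frac1{n+n^2\tau^2}.
\]
The matrix $Q=\sum_jb_jb_j^\top$ therefore satisfies $Q\preceq I/n$ and $\tr Q\le\alpha^2/16$.

We now use the method of mixtures, as in \cite{abbasi2011}. For each fixed $w$ we have $\E\exp(\ip w{\bar V_N}-w^\top Qw/2)=1$. Averaging over $w\sim\mathcal N(0,nI)$ yields
\[
\E\Big[\det(I+nQ)^{-1/2}\exp\Big(\tfrac12\bar V_N^\top(Q+I/n)^{-1}\bar V_N\Big)\Big]=1 .
\]
Using $\det(I+nQ)\le e^{n\tr Q}$ and $(Q+I/n)^{-1}\succeq nI/2$, we obtain $\E\, e^{n\|\bar V_N\|^2/4}\le e^{n\alpha^2/32}$. Markov's inequality gives $\Pr(\|\bar V_N\|\ge\alpha/2)\le e^{-n\alpha^2/32}$.

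Given the observations, $\ip{V-\bar V_N}{W}$ is a centered Gaussian with variance at most $1/n$. It is at least $\alpha/2$ with probability at most $e^{-n\alpha^2/8}$. Adding the two probabilities proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

\textit{Normalization.} Write $x=(t,y)\in\R\times\R^{d-1}$, let $F_0(x)=-t$, and let $T$ be a positive multiple of $4$. Fix a smooth nondecreasing function $\chi$ that is the identity on $(-\infty,1]$ and is constant on $[2,\infty)$. Each constraint $F_1$ below has a gradient that is bounded by $H$ and is $H$-Lipschitz on $\R^d$, for an absolute constant $H\ge1$. The starting point has $t=0$ and $F_1\le-3/4$, and all feasible points have $t\le T+1$.

Set $g=1/(10H)$, $r=H\epsilon/(gM)$, $\delta=H\epsilon^2/(g^2M)$ and $f_i(x)=\delta F_i(x/r)$. Take $T$ maximal with $(T+1)\delta\le\Delta$. Under the hypotheses of the theorem, Assumptions~\ref{ass:smooth} and~\ref{ass:start} hold, $T\ge cT_\epsilon$, and $T$ exceeds any prescribed absolute constant. The noise level for $F_i$ is $\tau=\sigma/\delta$. At an $\epsilon$-FJ point, in normalized coordinates,
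\begin{equation}\label{eq:normalized-fj}
\|\lambda_0\nabla F_0+\lambda_1\nabla F_1\|\le g,\qquad\lambda_1|F_1|\le g .
\end{equation}
We count the output as query $N+1$. It suffices to prove $N+1\ge cT(d+d^2\tau^2)$.

\medskip
\textit{Case 1: $d\le4096$.} For $j\in\Z_0^T$, let problem $j$ have the constraint $F_1=\chi((t-j)_+^2-1)$ and start at the origin. Its feasible set is $\{t\le j+1\}$. In problem $T$, \eqref{eq:normalized-fj} fails for $t\le T$, because it would force $\lambda_0\le g$ and $\lambda_1\le g$.

Fix $j<T$. The event that some query has $t>j+1$ has probability at least $2/3$ in problem $T$ and at most $1/3$ in problem $j$. Stop both runs just before such a query is answered. The laws of the stopped runs have total variation distance at least $1/3$.

Let $N_j$ count the queries with $t\in(j,j+1]$ in the stopped run on problem $T$. The two constraints agree for $t\le j$ and differ by at most $1$ on $(j,j+1]$. Coupling the runs shows that $\E N_j\ge\Pr(N_j\ge1)\ge1/3$. If $\tau>0$, their relative entropy is at most $\E N_j/(2\tau^2)$, so Pinsker's inequality gives $\E N_j\ge4\tau^2/9$. Summing over $j$ yields $N+1\ge T\max\{1/3,4\tau^2/9\}$. This suffices because $d$ is bounded.

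\medskip
\textit{Case 2: $d>4096$.} Let $n=\lfloor(d-1)/2\rfloor\ge2048$, and fix orthogonal $n$-dimensional subspaces $E_0,E_1$ of $\R^{d-1}$. We choose vectors $v_k\in E_{k\bmod2}$ for $k\in\Z$. For $k\in\Z_1^{T+2}$ they are independent $\mathcal N(0,I/n)$ vectors in these subspaces, conditioned on $\|v_k\|^2\in[3/4,5/4]$. By Chebyshev's inequality, each of these conditions has probability at least $1/2$. The remaining $v_k$ are known unit vectors.

Take a smooth $b\ge0$ supported in $[-1,1]$ with $\sum_kb(t-k)^2=1$, and define
\[
\gamma(t)=\sum_kb(t-k)v_k,\qquad
F_1(t,y)=\chi\Big(\|y\|^2-2\ip{\gamma(t)}{y}+\tfrac14+(t-T)_+^2\Big).
\]
Consecutive vectors $v_k$ are orthogonal, so $\|\gamma(t)\|^2\in[3/4,5/4]$. The argument of $\chi$ equals
\[
\|y-\gamma(t)\|^2-\big(\|\gamma(t)\|^2-\tfrac14\big)+(t-T)_+^2 .
\]
Wherever it is at most $2$, both $\|y\|$ and $(t-T)_+$ are bounded by absolute constants. So are $\|\gamma'\|$ and $\|\gamma''\|$, and the required constant $H$ exists. The starting point $(0,v_0)$ has $F_1=-3/4$. Every feasible point satisfies
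\begin{equation}\label{eq:corridor}
t\le T+1,\qquad0<\|y\|\le3,\qquad\ip{\gamma(t)}{y}\ge\tfrac12\big(\|y\|^2+\tfrac14\big)\ge\tfrac12\|y\| .
\end{equation}

No feasible point with $t\le T$ satisfies \eqref{eq:normalized-fj}. Indeed, if $\|y-\gamma(t)\|\ge1/2$, the $y$-component of the first inequality gives $\lambda_1\le g$. Otherwise $F_1\le-1/4$, and the second inequality gives $\lambda_1\le4g$. In both cases the norm in \eqref{eq:normalized-fj} is at least $1-4g-4gH>g$.

Denote the queries by $(t_j,y_j)$ and let $\bar t_j=\max\{0,t_1,\dots,t_{j-1}\}$. Call query $j$ a \emph{jump} if $t_j\ge\bar t_j+2$. The earlier answers involve only the $v_k$ with $k<\bar t_j+1$, whereas at a jump $\gamma(t_j)$ involves only those with $k>\bar t_j+1$. Given the history at the first jump, the latter vectors still have their prior law. If $t_j\le T+1$, then $\gamma(t_j)$ is therefore conditionally symmetric about the origin. By \eqref{eq:corridor}, the first jump is feasible with conditional probability at most $1/2$.

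Let $\mathcal G$ be the event that all queries are feasible, none is a jump, and $t_{N+1}>T$. We have shown that
\begin{equation}\label{eq:good}
\Pr(\mathcal G)\ge2/3-1/2=1/6 .
\end{equation}
On $\mathcal G$, each interval $[4i,4i+2)$ with $i\in\Z_1^{T/4}$ contains some $t_j$. Take the first such query and let $V=(v_1,\dots,v_{T+2})$. Then $\ip{\gamma(t_j)}{y_j}/\|y_j\|=\ip V{W_i}$, where $W_i\in\B_1$ is determined by the query and is supported on the blocks $4i$, $4i+1$ and $4i+2$. These supports are disjoint for different $i$. By \eqref{eq:corridor}, the vector $W=2T^{-1/2}\sum_iW_i$ satisfies $\|W\|\le1$ and $\ip VW\ge\sqrt T/4$.

For $\|y\|\le3$, the argument of $\chi$ is a known number minus $6\ip aV$, with a known $a\in\B_1$. We can thus build a procedure as in Lemma~\ref{lem:linear}, with noise level $\tau/6$. It runs the algorithm, answers with noisy values of the argument of $\chi$, and outputs $W$. It outputs $0$ instead if a query has $\|y\|>3$ or if $W$ is undefined. On $\mathcal G$, this run coincides with the actual one.

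Suppose that $N\le T(n+n^2\tau^2/36)/256$. Apply Lemma~\ref{lem:linear} with $\alpha=\sqrt T/4$. Conditioning on the norms of the $v_k$ multiplies probabilities by at most $2^{T+2}$, so
\[
\Pr(\mathcal G)\le2^{T+3}e^{-nT/512}\le2^{T+3}e^{-4T}<1/6 .
\]
This contradicts \eqref{eq:good}. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\subsection{The construction}

Let $K$ be a positive multiple of $4$, and let $n,q$ be positive integers, all to be chosen later. Define Euclidean spaces recursively. The space $X_0$ is $\R^n$ with its usual norm $\|\cdot\|_{(0)}$, and $X_l=X_{l-1}\times(\R^q)^K$ has the norm
\[
\|(x',s_1,\dots,s_K)\|_{(l)}^2=\frac1K\Big(\|x'\|_{(l-1)}^2+\sum_{k=1}^K\|s_k\|^2\Big).
\]
A point of $X_l$ consists of one block $y\in\R^n$ and $lK$ blocks in $\R^q$. Its squared norm is $\sum_bw_l(b)\|x_b\|^2$, where $b$ ranges over the blocks. The weights satisfy $w_l(b)\ge K^{-l}$ and $\sum_bw_l(b)\le2$.

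Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
\[
\Theta(z)=\int_0^z\theta,\qquad A(z)=\theta(z-1/4),\qquad \pi(s)=\big(1-\theta((\|s\|-1)/4)\big)s .
\]
In any dimension, $\pi$ is the identity on $\B_2$, takes values in $\B_3$, and has first and second derivatives bounded by absolute constants.

We define pairs of functions $(G,\omega)$ on $X_l$. The function $G$ rewards progress, and $\omega\in[0,1]$ signals completion. A pair of level $0$ is given by a vector $v\in\R^n$:
\[
G(y)=\ip v{\pi(y)},\qquad\omega(y)=\theta(G(y)).
\]
A pair of level $l\ge1$ is given by $K$ pairs $(G_k,\omega_k)$ of level $l-1$ and unit vectors $u_1,\dots,u_K\in\R^q$. With $z_k=\ip{u_k}{\pi(s_k)}$, $A_k=A(z_k)$ and a small constant $\nu>0$, we set
\begin{gather*}
p_k=(1-A_k)\prod_{j<k}A_j,\qquad\Phi_k=G_k(x')+\omega_k(x')(z_k+3),\qquad\Psi=\sum_kp_k\Phi_k,\\
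G=\frac1K\Big(\sum_k\Theta(z_k)+\nu\Psi\Big),\qquad\omega=\theta\Big(\frac1K\sum_kA_k\Big).
\end{gather*}
All $K$ subproblems share the variable $x'$. We call a pair \emph{admissible} if every vector $v$ used in it satisfies $\|v\|^2\in[3/4,5/4]$.

\begin{lemma}\label{lem:lock}
There are absolute constants $H\ge1$ and $\nu\in(0,1)$ such that every admissible pair of level $l$ has the following properties.
\begin{itemize}
\item[1.] The functions $G,\omega$ and their first two derivatives, measured in $\|\cdot\|_{(l)}$, are bounded by $H$. Their partial gradients in block $b$ have Euclidean norm at most $Hw_l(b)$.
\item[2.] Suppose that $\omega(x)<1$ and $\|x_b\|<2$ for all $b$. Then there are a block $b$ and a unit vector $u$ such that the direction $e$, equal to $u-x_b$ in block $b$ and zero elsewhere, satisfies $\partial_eG(x)\ge\nu^lw_l(b)/8$ and $\partial_e\omega(x)\ge0$.
\end{itemize}
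\end{lemma}

\noindent\textbf{Proof.} We use induction on $l$. At level $0$, Point 1 holds for large $H$. For Point 2, $\omega<1$ implies $G<1/2$. With $u=v/\|v\|$ we get $\partial_eG=\|v\|-G>1/8$, and hence $\partial_e\omega\ge0$.

\textit{Proof of Point 1.} Differentiate along a direction that has length $1$ in the norm $\sqrt K\,\|\cdot\|_{(l)}$. Let $\xi_j$ be the length of its block $s_j$, so that $\sum_j\xi_j^2\le1$. By induction, $\Phi_k$ and its first two derivatives are bounded by $CH$.

The function $1-A$ is nonnegative with a bounded second derivative, so $|A'|\le C\sqrt{1-A}$. The derivatives of $A_j$ along our direction therefore satisfy $|\dot A_j|\le C\xi_j\sqrt{1-A_j}$ and $|\ddot A_j|\le C\xi_j^2$. The $p_k$ are affine in each $A_j$, and telescoping gives $\sum_kp_k\le1$ and
\[
\sum_k\Big|\frac{\partial p_k}{\partial A_j}\Big|\le2\prod_{r<j}A_r,\qquad
\sum_k\Big|\frac{\partial^2p_k}{\partial A_i\partial A_j}\Big|\le2\prod_{r<j,\,r\ne i}A_r\quad(i<j).
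\]
By the Cauchy--Schwarz inequality, $\sum_k|\dot p_k|\le C(\sum_jp_j)^{1/2}\le C$ and
\[
\sum_k|\ddot p_k|\le C+C\Big(\sum_{i<j}(1-A_i)(1-A_j)\prod_{r<j,\,r\ne i}A_r\Big)^{1/2}.
\]
The last sum is at most $1$: for independent trials with success probabilities $A_r$, its $(i,j)$ term is the probability that the first two failures occur at $i$ and $j$. Consequently, $\Psi$ and its first two derivatives along our direction are bounded by $C_2H$, for an absolute constant $C_2\ge7$.

In the norm $\|\cdot\|_{(l)}$, the function $G$ and its first two derivatives are then bounded by $C_3+\nu C_2H$, and those of $\omega$ by $C_3$, for an absolute constant $C_3$. In a new block $s_k$, which has weight $1/K$, both partial gradients have norm at most $(C_3+\nu C_2H)/K$. In a block $b$ of $x'$, the partial gradient of $\omega$ vanishes, and that of $G$ has norm at most $7\nu Hw_{l-1}(b)/K=7\nu Hw_l(b)$. The induction closes with $H\ge C_3+1$ and $\nu=1/(24C_2H)$.

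\textit{Proof of Point 2.} Near $x$, the map $\pi$ is the identity on every block. The direction $u_j-s_j$ in block $s_j$ has Euclidean length at most $3$ and changes $z_j$ at rate $1-z_j$. If $z_j\le1$, it does not decrease $\omega$.

If some $z_j$ lies in $[1/2,3/4]$, this direction gives $\partial_eG\ge(1/4-3\nu C_2H)/K=1/(8K)$, as required.

Otherwise each $A_j$ is locally constant and equal to $0$ or $1$. Since $\omega<1$, there is a first index $k$ with $z_k<1/2$, and $\Psi=\Phi_k$ near $x$. If $\omega_k(x')=1$, the direction $u_k-s_k$ gives $\partial_eG\ge\nu/(2K)$. If $\omega_k(x')<1$, take the direction that the induction hypothesis supplies for $(G_k,\omega_k)$. Then $\partial_e\omega=0$ and
\[
\partial_eG=\frac\nu K\big(\partial_eG_k+(z_k+3)\partial_e\omega_k\big)\ge\frac{\nu^lw_l(b)}8 .
\]
This proves the lemma. \qed

\subsection{The hard functions}

Let $\psi(s)=4\Theta(\|s\|/4)$. This function is convex, vanishes on $\B_1$ and has a bounded Hessian. Its gradient has norm at most $1$, with equality for $\|s\|\ge2$. For a pair $(G,\omega)$ of level $h$, define
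\[
F(x)=2H\sum_bw_h(b)\psi(x_b)-G(x).
\]
Suppose that the pair is admissible. By Point 1 of Lemma~\ref{lem:lock}, an absolute constant $H'\ge1$ bounds $F(0)-\inf F$ and the first two derivatives of $F$ in $\|\cdot\|_{(h)}$.

Let $\omega(x)<1$. If some block has $\|x_b\|\ge2$, the direction $e=-x_b/\|x_b\|$ in that block gives $\partial_eF\le-Hw_h(b)$. Otherwise take $e$ from Point 2. Convexity gives $\ip{\nabla\psi(x_b)}{u-x_b}\le\psi(u)-\psi(x_b)\le0$, so $\partial_eF\le-\nu^hw_h(b)/8$. In both cases $\|e\|_{(h)}\le3\sqrt{w_h(b)}$. Taking gradients in the Euclidean space $X_h$, we conclude that
\begin{equation}\label{eq:large-gradient}
\omega(x)<1\quad\Longrightarrow\quad\|\nabla F(x)\|_{(h)}\ge\nu^hK^{-h/2}/24 .
\end{equation}

Let $c_1=(\nu/(25H'))^2$, and let $K$ be the largest multiple of $4$ that is at most $c_1T_\epsilon^{1/h}$. The hypothesis on $T_\epsilon$ gives $K\ge4$ and $K\ge c_1T_\epsilon^{1/h}/2$. Put $q=\lfloor d/(2hK)\rfloor$ and $n=d-hKq\ge d/2$. Identify $X_h$ isometrically with $\R^d$ and set
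\[
f_0(x)=\frac{\Delta}{H'}\,F\big(x\sqrt{M/\Delta}\big).
\]
For an admissible pair, $f_0$ belongs to the class in the theorem. By \eqref{eq:large-gradient}, $\|\nabla f_0\|>\epsilon$ at all points that correspond to $\omega<1$. A sample of $f_0$ is a sample of $F$ with noise level $\sigma H'/\Delta$. Define
\[
\tau=\frac{\sigma H'K^h}{3\Delta}\ge\Big(\frac{c_1}2\Big)^h\frac{\sigma M}{3\epsilon^2},\qquad
N_0=\Big\lceil\frac{n+n^2\tau^2}{2304}\Big\rceil .
\]
For a sufficiently large absolute constant $C$, we have $(K/4)^hN_0\ge C^{-h}\Nopt$.

\subsection{The number of samples}

Suppose that $N<C^{-h}\Nopt$, and count the output as query $N+1$. Then $N+1\le(K/4)^hN_0$ and $N+1\le2\Nopt$.

A pair of level $h$ is described by a $K$-ary tree of depth $h$. Each internal node carries vectors $u_1,\dots,u_K$, and each leaf carries a vector $v$. Draw all of them independently, with $u_j$ uniform on the sphere and $v\sim\mathcal N(0,I/n)$. List in lexicographic order the $(K/4)^h$ leaves whose paths from the root use only children with index at most $K/4$.

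Fix a listed leaf $\mathbf k$ with vector $v_{\mathbf k}$. Consider a node on its path, where the path continues to child $k$. We call the vectors $u_j$ with $j<k$, and all vectors in the subtrees of the children $j<k$, \emph{old} for $\mathbf k$. We call the vectors $u_j$ with $j\ge k$ \emph{pending} for $\mathbf k$. A point is \emph{quiet} for $\mathbf k$ if $z_j\le1/4$ for every pending $u_j$ at every node on the path, and $\ip{v_{\mathbf k}}{\pi(y)}\le1/4$.

At a quiet point, the leaf has $\omega=0$. Each node on the path has $\Theta(z_j)=A_j=0$ for $j\ge k$. Hence it has $p_k=\prod_{j<k}A_j$, $p_j=0$ for $j>k$, and $\omega=0$, the last because $k\le K/4$. Substituting along the path shows that, at quiet points,
\begin{equation}\label{eq:quiet}
F(x)=\bar F_{\mathbf k}(x)-\rho_{\mathbf k}(x)\ip{v_{\mathbf k}}{\pi(y)},\qquad0\le\rho_{\mathbf k}\le K^{-h}.
\end{equation}
The functions $\bar F_{\mathbf k}$ and $\rho_{\mathbf k}$ are defined on all of $X_h$ and depend only on the old vectors.

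Now consider an auxiliary run. Divide the queries into consecutive groups of size $N_0$, assign the groups to the listed leaves in order, and answer each query with the right-hand side of \eqref{eq:quiet} for its leaf. Use the same noise and internal randomness as in the actual run.

In the auxiliary run, a vector that is pending for $\mathbf k$ affects no answer up to the end of the group of $\mathbf k$. It is therefore independent of every query in this group. Since $\|\pi\|\le3$, the spherical cap bound shows that the corresponding $z_j$ exceeds $1/4$ with probability at most $e^{-q/288}$.

The vector $v_{\mathbf k}$ affects no answer in an earlier group. Conditionally on all other vectors and on the earlier groups, a query in the group of $\mathbf k$ is chosen after at most $N_0-1$ measurements of $v_{\mathbf k}$. These are of the form in Lemma~\ref{lem:linear}, with $a=K^h\rho_{\mathbf k}(x)\pi(y)/3\in\B_1$ and noise level $\tau$. The lemma, with $W=\pi(y)/3$ and $\alpha=1/12$, gives $\Pr(\ip{v_{\mathbf k}}{\pi(y)}>1/4)\le2e^{-n/4608}$.

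Finally, a chi-square tail bound shows that the pair is inadmissible with probability at most $2K^he^{-n/128}$. The probability that the pair is inadmissible or some auxiliary query is not quiet for its leaf is thus at most
\[
(N+1)\big(hKe^{-q/288}+2e^{-n/4608}\big)+2K^he^{-n/128}\le8\Nopt^2e^{-q/4608}.
\]
Here we used $hK\le d\le\Nopt$, $K^h\le\Nopt$ and $n\ge q$. The hypothesis on $d$ makes $q$ at least a large multiple of $\log\Nopt$, so this probability is less than $1/3$.

On the complementary event, induction over the queries with \eqref{eq:quiet} shows that the auxiliary run equals the actual run. The output is then quiet, so $\omega=0$ and $\|\nabla f_0\|>\epsilon$ there. By averaging, the algorithm fails with probability greater than $2/3$ on some admissible instance. This contradicts its guarantee and proves Theorem~\ref{thm:free}. \qed

\end{document}
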